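# One-bit Compressed Sensing: Decoupling Dimension from Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider universal approximate recovery in one-bit compressed sensing: a single matrix $A$ must determine every $k$-sparse unit vector $\boldsymbol x^*\in\mathbb R^n$, up to error $\epsilon$, from $\mathrm{sign}(A\boldsymbol x^*)$. For fixed $k$, known schemes use at least order $(\log n)/\epsilon$ measurements, while the known lower bound has order $\log n+1/\epsilon$. We show that the product is not optimal for any fixed sparsity. For every $k$ there is a $c_k>0$ such that
$$O_k\Big(\tfrac{\log n}{\epsilon}\cdot\min\{\log n,1/\epsilon\}^{-c_k}\Big)$$
non-adaptive measurements suffice. For non-negative signals, $\epsilon^{-o(1)}\log n$ measurements suffice whenever $\epsilon\ge(\log n)^{-1/(k-1)}$, which is nearly optimal. When $n$ is large enough, the dependence on $1/\epsilon$ for these signals is polylogarithmic. For $k=2$ we match the additive lower bound up to a subpolynomial factor, for all $n$ and $\epsilon$.

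## 1. Introduction

In one-bit compressed sensing (1-bit CS), introduced by Boufounos & Baraniuk (2008), a sparse signal is observed through
$$\boldsymbol b=\mathrm{sign}(A\boldsymbol x^*),\qquad A\in\mathbb R^{m\times n}.$$
A scheme is *universal* if one matrix serves all $k$-sparse signals. Such a scheme has two tasks. Locating the signal costs $\Omega(k\log(n/k))$ measurements, and resolving its direction to accuracy $\epsilon$ costs $\Omega(k/\epsilon)$ (Jacques et al., 2013; Acharya et al., 2017). The question is whether these costs add or multiply.

Gopi et al. (2013) proposed an algorithm, S-Approx, designed to make them add. It recovers the support from one block of measurements, and then solves a $k$-dimensional problem using a second, Gaussian block. Its stated cost was $\widetilde O(k^3\log(n/k)+k/\epsilon)$. However, the second block has to work for all supports at once. Flodin et al. (2019, Remark 1) report that this brings back the term $(k/\epsilon)\log(n/k)$, both for S-Approx and for its refinement by Acharya et al. (2017). Determining the true number of measurements is Open Problem 2 of the latter paper.

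The product is often treated as a barrier. In terms of the oversampling factor $\lambda=m/(k\log(n/k))$, it says that the error decays like $1/\lambda$. Adaptive thresholds were introduced in order to beat this rate (Baraniuk et al., 2017).

We show that, for every fixed $k$, the product can be beaten without adaptivity. We keep the two steps of S-Approx and replace the Gaussian block by a combinatorial one. Table 1 lists the bounds.

**Table 1.** Universal approximate recovery for fixed $k$. Here $\mu=\min\{\log n,1/\epsilon\}$.

| Result | Signals | No. of measurements ($m$) |
|---|---|---|
| Gaussian (Jacques et al., 2013) | all | $O_k(\epsilon^{-1}\log(n/\epsilon))$ |
| Two-stage (Gopi et al., 2013) | all | $\widetilde O_k(\epsilon^{-1}\log n)$ |
| Lower bound (Acharya et al., 2017) | all | $\Omega(\log n+\epsilon^{-1})$ |
| Theorem 1 | all, $k=2$ | $(\log n+\epsilon^{-1})\,\mu^{o(1)}$ |
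| Theorem 2(a) | non-negative | $\epsilon^{-o(1)}\log n+\epsilon^{-1}(\log n)^{1-\frac1{k-1}+o(1)}$ |
| Theorem 2(b) | non-negative, $n\ge n_0(k,\epsilon)$ | $(k\log\frac1\epsilon)^{O(k)}\log n$ |
| Theorem 3 | all | $O_k(\mu^{-c_k}\,\epsilon^{-1}\log n)$ |

### 1.1. Non-negative Signals

**Existing work:** Flodin et al. (2019) study non-negative signals separately. Their corrected bound is again $\widetilde O((k/\epsilon)\log(n/k))$.

**Our Results:** Fix $k$. For $\epsilon\ge(\log n)^{-1/(k-1)}$, approximate recovery costs only a factor $\epsilon^{-o(1)}$ more than locating a single coordinate. For larger $n$ the factor is polylogarithmic in $1/\epsilon$. So, as $n\to\infty$, the error of a non-adaptive scheme can decay faster than every power of $\lambda$.

### 1.2. General Signals

**Existing work:** Jacques et al. (2013) and Gopi et al. (2013) obtain the product bound. Matsumoto & Mazumdar (2022) attain it, up to lower-order logarithmic factors, with a fast iterative decoder. We know of no earlier scheme that improves on it by a power of $\log n$ or of $1/\epsilon$.

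**Our Results:** We save a factor $\mu^{c_k}$ for every fixed $k$. In particular, no lower bound of the form $(\log n)/(\epsilon\,\mathrm{polylog}(1/\epsilon))$ holds for all matrices. Gaussian matrices do need $\Omega((\log n)/\epsilon)$ rows (Section 4.2), so they are polynomially suboptimal. For $k=2$ we answer the question of Acharya et al. up to a factor $\mu^{o(1)}$. For signed signals with $k\ge3$ our exponent $c_k$ is very small, and the exact complexity remains open.

**Notation:** Logarithms are to base 2. Throughout, $k\ge2$, $n\ge4$, $0<\epsilon\le1/2$ and $\mu=\min\{\log n,1/\epsilon\}$. Constants in $O_k(\cdot)$ depend only on $k$. We write $x(T)=\sum_{j\in T}x_j$. A *class* of a map $f$ in a set $T$ is a non-empty set of the form $T\cap f^{-1}(\sigma)$. We take $\mathrm{sign}(0)=0$; two-valued signs simulate this with twice as many rows.

## 2. Related Work

Chen et al. (2026) prove nearly tight lower bounds for approximately sparse signals under random matrices. For exactly sparse signals and arbitrary matrices, the best lower bound we know in the literature is the additive one in Table 1.

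Our starting point comes from zero-error information theory. Gargano et al. (1994) showed that one code can meet many pairwise separation requirements at once, using the first and last positions at which two codewords differ. Alon & Alweiss (2020) and Saxena et al. (2023) used this method to construct vectors whose pairwise differences cover all residues, in order to bound the product dimension of disjoint cliques. Fotakis et al. (2026) recently showed that $p^p$ disjoint $p$-cliques have product dimension $p^{1+o(1)}$. Theorem 1 is a real-valued counterpart of that bound, and we do not claim the phenomenon for pairs of columns as new. Our implementation uses the sphere of Behrend (1946).

The main work in Theorems 2 and 3 is to handle the other $k-2$ columns and the cancellations among them. We use perfect hash families (Fredman & Komlós, 1984), universal sets (Kleitman & Spencer, 1973), and the lexicographic construction of scrambling orders (Spencer, 1971).

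## 3. Recovery using Window Systems

**Problem statement:** Design $A\in\mathbb R^{m\times n}$ and a decoder that, for every $k$-sparse unit vector $\boldsymbol x^*$, maps $\mathrm{sign}(A\boldsymbol x^*)$ to a unit vector within distance $\epsilon$ of $\boldsymbol x^*$.

We use one published result without proof. By Acharya et al. (2017, Theorem 3), there is a matrix $A_1$ with $O(k^2\log n)$ rows such that $\mathrm{sign}(A_1\boldsymbol x)$ determines the support of every $\boldsymbol x$ with at most $k$ non-zero entries. Each of our matrices consists of $A_1$ and a second block. The decoder follows S-Approx.

> **Algorithm 1** Approximate recovery on the support
>
> **input** $A$ and $\boldsymbol b=\mathrm{sign}(A\boldsymbol x^*)$
>
> 1. Compute $S=\mathrm{supp}(\boldsymbol x^*)$ from the measurements of $A_1$.
> 2. By linear programming, find $\hat{\boldsymbol x}$ supported in $S$ with $\mathrm{sign}(A\hat{\boldsymbol x})=\boldsymbol b$. For non-negative signals, also require $\hat{\boldsymbol x}\ge0$.
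>
> **output** $\hat{\boldsymbol x}/\|\hat{\boldsymbol x}\|_2$

**Definition 1.** A matrix is *resolving* if it gives different sign patterns to any two linearly independent unit vectors that have the same support, of size at most $k$, and are more than $\epsilon$ apart. It is *positively resolving* if this holds for non-negative vectors.

All lemmas and theorems are proved in the supplementary material.

### 3.1. Background

#### 3.1.1. Hashing and priorities

**Lemma 1.** *Let $V$ be a finite set with $|V|\ge2$.*

*(i) If $|\Sigma|\ge k^4$, there is a family of at most $2k\log|V|/\log|\Sigma|+1$ maps $V\to\Sigma$ such that every set of at most $k$ points is mapped injectively by one of them.*

*(ii) There is a family of at most $k2^k\log(2|V|)$ maps $V\to\{0,1\}$ that realizes every pattern on every set of at most $k$ points. We call such a family $k$-universal.*

Part (i) lets us label the columns by binary words of any convenient length.

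**Lemma 2.** *Suppose a resolving matrix has $m_0$ rows and columns indexed by $\{0,1\}^L$, where $2^L\ge k^4$. Then there is a matrix with $n$ columns and*
$$O(k^2\log n)+m_0\Big(\frac{2k\log n}{L}+1\Big)$$
*rows for which Algorithm 1 has error at most $\epsilon$ on all $k$-sparse unit vectors. The same holds for positively resolving matrices and non-negative signals.*

A *priority* is an integer-valued function $\pi$ on the columns. If entry $j$ of a row is multiplied by $\delta^{\pi(j)}$ for a tiny $\delta$, only the minimizers of $\pi$ in the support matter. For $Y\subseteq\{0,\dots,L-1\}$ and $\phi,u\in\{0,1\}^L$, let
$$\pi_{Y,\phi}(u)=\sum_{s\in Y}2^s\,\big(u(s)\oplus\phi(s)\big).$$

**Lemma 3.** *Let $\Phi$ be a $k$-universal family on the $L$ positions. Let $S$ be a set of at most $k$ words, and let $T$ be a class of $u\mapsto u|_Y$ in $S$. Then for some $\phi\in\Phi$, the set of minimizers of $\pi_{Y,\phi}$ on $S$ is $T$.*

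Isolating a class in this way takes only $O_k(\log L)$ choices. Isolating it with zero entries would take $\Omega(L)$ choices.

#### 3.1.2. Window systems

**Definition 2.** A *window system* consists of finite sets $X$ of *sites*, $P$ of *directions* and $Z$ of *windows*, together with a total order $\prec_p$ on $X$ for each $p\in P$. Each window $z$ is a partial map from $P$ to $X$. We require that for all $s\in X$ and $p\in P$ there is a window $z=z[s,p]$ such that
$$z(p)=s,\qquad z(p')\prec_p s\quad\text{for all other }p'\in\mathrm{dom}\,z. \tag{1}$$

To see the use of (1), label the columns by words $u\in\{0,1\}^X$ and consider a row with non-zero entries
$$a(u)=\prod_{p\in\mathrm{dom}\,z}\gamma_p\big(u(z(p))\big).$$
Suppose some words agree on all sites that precede $s$ in $\prec_p$, and let $z=z[s,p]$. On these words every factor except $\gamma_p$ is common, so the row performs the test encoded by $\gamma_p$. A single row thus performs different tests on different supports. There are $|P|$ tests, yet $|Z|$ can be close to $|X|$.

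**Lemma 4.** *For all integers $D,h\ge2$ there are:*

*(i) a window system with $|X|=h^D$, $|Z|\le(2h)^D$ and $|P|\ge h^{D-2}/D$;*

*(ii) a window system with $|X|=h$, $|Z|=h+1$ and $|P|=2$.*

The *$r$-th power* of a system $(X_0,P_0,Z_0)$ has sites $X_0^r$, directions $P_0^r$ and windows $Z_0^r$. Windows act coordinatewise. The order $\prec_p$ is lexicographic, with $\prec_{p_i}$ used in coordinate $i$. The *guards* of a window $z=(z_1,\dots,z_r)$ are the at most $r|X_0|$ sets
$$\mathrm{im}(z_1)\times\dots\times\mathrm{im}(z_{i-1})\times\{\sigma\}\times X_0^{\,r-i},\qquad i\in[r],\ \sigma\in X_0 .$$

**Lemma 5.** *The $r$-th power is a window system, with $z[s,p]=(z[s_i,p_i])_{i\le r}$. Moreover, every $s'\prec_ps$ lies in a guard of $z[s,p]$ all of whose sites precede $s$ in $\prec_p$.*

### 3.2. Two-sparse Signals

**Construction of the measurement matrix:** Choose a set $G$ of $O(1/\epsilon)$ non-zero reals such that the lines $x_1+gx_2=0$, for $g\in G$, cut the unit circle into arcs of length at most $\epsilon$. Given a window system, cover $G$ by $\lceil|G|/|P|\rceil$ lists $(g_p)_{p\in P}$ of its elements. For each list and each window $z$, take the two rows
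$$a^{\pm}(u)=\prod_{p\in\mathrm{dom}\,z}g_p^{\,\pm u(z(p))},\qquad u\in\{0,1\}^X. \tag{2}$$

**Theorem 1.** *There is a matrix with $(\log n+1/\epsilon)\,2^{O(\sqrt{\log\mu})}$ rows for which Algorithm 1 recovers every $2$-sparse unit vector with error at most $\epsilon$.*

### 3.3. Non-negative Signals

With more than two columns, the order $\prec_p$ arranges the support in a binary tree. At each node we compare the masses of the two children, and we suppress the rest of the support with a priority. The tree depends on $p$, so a direction cannot be assigned to one comparison in advance. We therefore assign to each direction a coarse guess of the *whole* coefficient vector.

**Construction of the measurement matrix:** Fix an integer $B$ with $2\le B\le1/\epsilon$, and set
$$N=\Big\lceil\frac{12k^3}{\epsilon B}\Big\rceil,\qquad \tau=\frac1{NB},\qquad \mathcal C=\Big\{c\in\mathbb Z_{\ge1}^k:\ B<\sum_ic_i\le B+k\Big\}.$$
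Note that $|\mathcal C|\le k(B+1)^{k-1}$. Let $(X,P,Z)$ be the $r$-th power of a window system, with $|P|\ge k(B+1)^{k-1}$. Fix a surjection $p\mapsto c^p$ from $P$ onto $\mathcal C$, and a $k$-universal family $\Phi$ on $X$ from Lemma 1. Put $K=N(B+2k)+2$ and $\delta=\tau(2K)^{-|P|}$.

There is one row for each choice of:

- a window $z$, a union $Y$ of at most $k$ of its guards, and $\phi\in\Phi$;
- disjoint non-empty sets $I_0,I_1\subseteq[k]$;
- a number $\ell\in\mathbb Z+\frac12$ with $|\ell|\le kN+2$.

Its entry in column $u\in\{0,1\}^X$ is
$$a(u)=\delta^{\pi_{Y,\phi}(u)}\prod_{p\in\mathrm{dom}\,z}\gamma_p\big(u(z(p))\big), \tag{3}$$
where $\gamma_p(1)=Nc^p(I_0)-\ell$ and $\gamma_p(0)=-Nc^p(I_1)-\ell$.

**Theorem 2.** *In each of the following cases there is a matrix with $m$ rows for which Algorithm 1 recovers every non-negative $k$-sparse unit vector with error at most $\epsilon$.*

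*(a) For all $n$ and $\epsilon$, with $B=\max\{2,\lfloor\min\{1/\epsilon,(\log n)^{1/(k-1)}\}\rfloor\}$,*
$$m\le k^{O(k)}\,2^{O(k(\log B)^{2/3})}\cdot\frac{\log n}{\epsilon B}.$$

*(b) If $\log n\ge r^r$, where $r=\lceil k\log(4/\epsilon)\rceil$, then $m\le(k\log\frac1\epsilon)^{O(k)}\log n$.*

**Discussion:** Non-negativity is essential to this construction. If the coefficients below a node sum to zero, the comparison at its parent says nothing about their scale. The next section deals with such cancellations.

## 4. Recovery of General Sparse Vectors

We now use three windows in each row. One window separates two groups of columns. Inside each group, a further window extracts a subset whose coefficients do not cancel. Each of the three directions supplies one digit of the threshold being tested.

A window may fail because it merges columns that we need to tell apart. In that case we obtain a simpler configuration and pass it to the next stage. The stages grow quickly enough that the saving in each one pays for guessing what happened in all earlier ones.

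### 4.1. Multi-stage Sensing Matrix

**Stages.** Let $R=k^3$, and let $h$ be a power of two that is sufficiently large in terms of $k$. For $l=1,\dots,R$, put $h_l=h^{100^{l-1}}$. Let $(X_l,P_l,Z_l)$ be the system of Lemma 4(i) with $D=16$ and side $h_l$. After discarding directions, we identify $P_l$ with $\{0,\dots,W_l-1\}$, where $W_l=h_l^{14}/16$. Set
$$\kappa_1=\frac1k,\qquad \kappa_{l+1}=\frac{\kappa_l}{2k^3W_l^4}.$$

**Views.** Let $L_{R+1}=4k$ and $L_l=\lfloor(|X_l|-1)/(2k)\rfloor L_{l+1}$, and write $\Sigma_l=\{0,1\}^{L_l}$. The columns are indexed by $\Sigma_1$. Lemma 1(i) gives maps $\psi_s:\Sigma_l\to\Sigma_{l+1}$, indexed by $s\in X_l$, such that every set of at most $k$ words is mapped injectively by one of them. Write $f^s=\psi_s\circ f$. The families of *views* are
$$\mathcal F_1=\{\mathrm{id}\},\qquad\mathcal F_{l+1}=\{f^s:\ f\in\mathcal F_l,\ s\in X_l\}.$$

**Priorities.** Let $\Pi_1=\{0\}$. The family $\Pi_{l+1}$ consists of $\Pi_l$ and all functions
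$$2^{L_{l+1}}\pi+\pi_{Y,\phi}\circ f,\qquad\pi\in\Pi_l,\ f\in\mathcal F_{l+1}.$$
Here $Y$ is the set of all $L_{l+1}$ positions, and $\phi$ ranges over a $k$-universal family on $Y$ from Lemma 1.

**Rows of stage $l$.** Write $W=W_l$ and $\kappa=\kappa_l$, and set
$$B=W^3,\qquad\tau=\frac{\epsilon\kappa}{50k^2},\qquad\delta=\frac{\tau}{4W},$$
$$\theta_0(p)=2^{p/W},\qquad\theta_1(p)=2^{-p/W^2},\qquad\theta(p)=2^{-p/W^3}.$$
There is one row for each choice of:

- a priority $\pi\in\Pi_l$, views $f,f_0,f_1\in\mathcal F_l$, windows $z,z_0,z_1\in Z_l$, and a bit $\beta_0$;
- maps $\chi_0,\dots,\chi_3:\Sigma_{l+1}\to\{0,1\}$ that together form one member of a $4k$-universal family, from Lemma 1, on four disjoint copies of $\Sigma_{l+1}$;
- a number $t=\pm2^{-i}+\ell\tau$, with integers $0\le i\le\log B$ and $|\ell|\le\lceil34k^2/(\kappa B\tau)\rceil$.

For a column $j$ and $b\in\{0,1\}$, define
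$$\Gamma(j)=\prod_{p\in\mathrm{dom}\,z}\theta(p)^{\chi_2(f^{z(p)}(j))}\,\delta^{\chi_3(f^{z(p)}(j))},$$
$$\beta(j)=\beta_0+\sum_{p\in\mathrm{dom}\,z}\chi_2\big(f^{z(p)}(j)\big)\pmod 2,$$
$$\alpha_b(j)=\sum_{p\in\mathrm{dom}\,z_b}\theta_b(p)\,\chi_b\big(f_b^{z_b(p)}(j)\big).$$
The entry of the row is
$$a_j=(\delta/2)^{(W+1)\pi(j)}\,\Gamma(j)\cdot\begin{cases}\alpha_0(j)&\text{if }\beta(j)=0,\\ t\,\alpha_1(j)&\text{if }\beta(j)=1.\end{cases} \tag{4}$$

**Theorem 3.** *Let $c_k=100^{-k^3}$. For all $n$ and $\epsilon$ there is a matrix with*
$$m=O_k\Big(\frac{\log n}{\epsilon}\cdot\min\{\log n,1/\epsilon\}^{-c_k}\Big)$$
*rows for which Algorithm 1 recovers every $k$-sparse unit vector with error at most $\epsilon$.*

### 4.2. Discussion

**Comparison with Gaussian matrices:** Fix two positive unit vectors in the plane at angle $3\epsilon$. They are more than $2\epsilon$ apart. On a given pair of columns, $m$ Gaussian rows fail to separate them with probability $(1-3\epsilon/\pi)^m\ge e^{-2\epsilon m}$. There are $\lfloor n/2\rfloor$ disjoint pairs, and they are independent. So if $m\le(\ln n)/(4\epsilon)$, some pair fails with probability tending to one as $n\to\infty$. Gaussian matrices therefore need the product even for non-negative $2$-sparse signals.

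**Limitations:** Our bounds improve on earlier ones only for fixed or slowly growing $k$. The entries of our matrices span a very large range, and we claim no robustness to noise. Two questions remain open: the right exponent for signed signals with $k\ge3$, and whether the product bound becomes tight when $k$ is large.

# Supplementary Material

## A. Proofs for Section 3.1

**Proof of Lemma 1.** Choose the maps independently and uniformly at random.

(i) One map fails on a given set with probability at most $k^2/|\Sigma|\le|\Sigma|^{-1/2}$. There are at most $|V|^k$ non-empty sets to consider. By the union bound, any number of maps greater than $2k\log|V|/\log|\Sigma|$ suffices.

(ii) There are at most $(2|V|)^k$ patterns, and one map realizes a given pattern with probability at least $2^{-k}$. Hence $\lceil k2^k\ln(2|V|)\rceil\le k2^k\log(2|V|)$ maps suffice. ∎

**Proof of Lemma 2.** Take maps $\psi:[n]\to\{0,1\}^L$ from Lemma 1(i). For each of them, form the block whose $j$-th column is column $\psi(j)$ of the given matrix. Stack these blocks under $A_1$.

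The program in Algorithm 1 is feasible, since $\boldsymbol x^*$ satisfies it. The block $A_1$ forces every solution $\hat{\boldsymbol x}$ to have support exactly $S$. Also $A_1\boldsymbol x^*\ne0$, so $\hat{\boldsymbol x}$ is not a negative multiple of $\boldsymbol x^*$. Some $\psi$ is injective on $S$, and Definition 1 applied to its block bounds the error by $\epsilon$. ∎

**Proof of Lemma 3.** Fix $u\in T$. For each $u'\in S\setminus T$, mark the largest position in $Y$ at which $u'$ differs from $u$. Choose $\phi\in\Phi$ that agrees with $u$ on the marked positions. Then $\pi_{Y,\phi}$ is constant on $T$ and strictly larger on $S\setminus T$. ∎

**Proof of Lemma 4.** (i) Let $X=\{0,\dots,h-1\}^D$. The squared norm takes at most $Dh^2$ values on $X$. So some sphere centred at the origin contains a set $P\subseteq X$ of size at least $h^{D-2}/D$.

Let $Z=\{0,\dots,2h-2\}^D$, and put $z(p)=z-p$ whenever this point lies in $X$. Let $\prec_p$ list the sites by decreasing inner product with $p$, breaking ties arbitrarily. For $z=s+p$ and $p'\in P\setminus\{p\}$,
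$$\langle p,z-p'\rangle-\langle p,s\rangle=\langle p,p-p'\rangle=\tfrac12\|p-p'\|_2^2>0 .$$
This proves (1).

(ii) Let $X=[h]$, $Z=[h+1]$ and $P=\{0,1\}$, with $z(p)=z-p$ whenever this lies in $X$. Let $\prec_0$ be the increasing order and $\prec_1$ the decreasing order. Then $z[s,p]=s+p$ satisfies (1). ∎

**Proof of Lemma 5.** Let $z=z[s,p]$, so that $z(p)=s$. Let $p'\ne p$ lie in $\mathrm{dom}\,z$, and let $i$ be the first index with $p'_i\ne p_i$. Then $z(p')$ agrees with $s$ before coordinate $i$ and precedes it in coordinate $i$. This gives (1).

Now let $s'\prec_ps$, and let $i$ be the first index with $s_i'\ne s_i$. Consider the guard with parameters $i$ and $\sigma=s_i'$. For each $i'<i$, the set $\mathrm{im}(z_{i'})$ contains $s_{i'}$, and all its other elements precede $s_{i'}$. Also $\sigma\prec_{p_i}s_i$. So the guard contains $s'$, and each of its sites precedes $s$. ∎

## B. Proof of Theorem 1

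Take words $u\ne u'$ and a number $g\in G$, say $g=g_p$ in some list. Let $s$ be the $\prec_p$-first site where $u$ and $u'$ differ, and let $z=z[s,p]$. By (1), the two rows (2) have ratios $a^\pm(u')/a^\pm(u)$ equal to $g$ and $1/g$, in some order. Thus every line $x_u+gx_{u'}=0$ with $g\in G$ is tested, and the matrix is resolving.

Use Lemma 4(i) with $h=2^D$, where $D\ge2$ is the least integer with $2^{D(D-2)}/D\ge\mu$. Then $D=O(\sqrt{\log\mu})$ and $|X|\ge|P|\ge\mu$. By minimality, $|Z|\le2^{D^2+D}\le\mu\,2^{O(D)}$.

There are $O(|Z|/(\epsilon\mu))$ rows, and Lemma 2 multiplies this number by $O((\log n)/\mu)$. The total is $2^{O(D)}(\log n)/(\epsilon\mu)$. Finally, $(\log n)/(\epsilon\mu)=\max\{\log n,1/\epsilon\}$. ∎

## C. Proof of Theorem 2

### C.1. The matrix (3) is positively resolving

Let $\boldsymbol x,\boldsymbol y\ge0$ have the same sign pattern and the same support $S=\{u_1,\dots,u_{k'}\}$, with $k'\le k$. Rescale them so that $x(S)=y(S)=1$.

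Put $\xi_i=x_{u_i}$ for $i\le k'$ and $\xi_i=0$ for $k'<i\le k$. Let $c_i=\lfloor B\xi_i\rfloor+1$ and $e_i=c_i-B\xi_i\in(0,1]$. Then $c\in\mathcal C$, so we may fix $p$ with $c^p=c$.

Build a binary tree with root $S$. A node $T$ with $|T|\ge2$ is split at the $\prec_p$-first site $s$ where its words are not all equal. Its children are $T_b=\{u\in T:u(s)=b\}$ for $b=0,1$. By induction, every word of $S\setminus T$ differs from the words of $T$ at some site preceding $s$.

**The rows available at a node.** Let $z=z[s,p]$. By Lemma 5, there is a union $Y$ of at most $k$ guards of $z$ that consists of sites preceding $s$ and distinguishes each word of $S\setminus T$ from the words of $T$. So $T$ is a class of $u\mapsto u|_Y$ in $S$. Lemma 3 gives $\phi$ for which $T$ is the set of minimizers of $\pi_{Y,\phi}$ on $S$. Set
$$I_b=\{i:u_i\in T_b\},\qquad I=I_0\cup I_1,\qquad Q=Nc(I).$$

Take the row with these parameters and any admissible $\ell$. By (1), there is a number $C\ne0$ such that $a(u)=C\gamma_p(u(s))$ on $T$. Every value of every $\gamma_{p'}$ has absolute value in $[1/2,K]$. Hence $|a(u)/C|\le\delta(2K)^{|P|}=\tau$ on $S\setminus T$. Writing $t=(Nc(I_1)+\ell)/Q$, we obtain
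$$\Big|\,C^{-1}\langle\boldsymbol a,\boldsymbol x\rangle-Q\big(x(T_1)-t\,x(T)\big)\Big|\le\tau. \tag{5}$$
The same inequality holds for $\boldsymbol y$.

**Claim.** *If $y(T)\ge x(T)-d$ with $d\ge0$, then $y(T_b)\ge x(T_b)-d-3\tau$ for $b=0,1$.*

We may assume $x(T_b)>3\tau$, since otherwise the claim follows from $\boldsymbol y\ge0$. Let $\rho=x(T_1)/x(T)$. From $c_i=B\xi_i+e_i$ we get
$$|\rho Q-Nc(I_1)|=N\,|\rho\,e(I)-e(I_1)|\le kN,\qquad \frac{x(T)}{Q}\le\tau .$$

Suppose $b=1$. By the first inequality, some admissible $\ell$ gives $\rho-2/Q\le t\le\rho-1/Q$. By the second, $t\,x(T)\ge x(T_1)-2\tau>0$, so $0<t<1$. By (5),
$$C^{-1}\langle\boldsymbol a,\boldsymbol x\rangle\ge x(T)-\tau>0.$$
Hence $C^{-1}\langle\boldsymbol a,\boldsymbol y\rangle>0$ as well. Applying (5) to $\boldsymbol y$ and using $Q\ge1$ gives
$$y(T_1)\ge t\,y(T)-\tau\ge t\,x(T)-d-\tau\ge x(T_1)-d-3\tau .$$

For $b=0$, choose $\ell$ with $\rho+1/Q\le t\le\rho+2/Q$. Since $x(T_1)-t\,x(T)=-\big(x(T_0)-(1-t)x(T)\big)$, the same argument applies with $1-t$ in place of $t$ and $-C$ in place of $C$. This proves the claim.

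The tree has depth less than $k$, so $y_u\ge x_u-3k\tau$ for every $u\in S$. Both vectors sum to one, hence $\|\boldsymbol x-\boldsymbol y\|_1\le6k^2\tau$. Since $\|\boldsymbol x\|_2\ge k^{-1/2}$,
$$\Big\|\frac{\boldsymbol x}{\|\boldsymbol x\|_2}-\frac{\boldsymbol y}{\|\boldsymbol y\|_2}\Big\|_2\le\frac{2\|\boldsymbol x-\boldsymbol y\|_2}{\|\boldsymbol x\|_2}\le12k^{5/2}\tau\le\epsilon .$$

### C.2. Number of rows

The matrix (3) has at most
$$|Z|\cdot(r|X_0|+1)^k\cdot k2^k\log(2|X|)\cdot3^k\cdot(2kN+4)\le(r|X_0|)^{O(k)}\,\frac{|Z|}{\epsilon B}$$
rows. Both choices of parameters below satisfy $2^{|X|}\ge k^4$. So Lemma 2 gives
$$m\le(r|X_0|)^{O(k)}\cdot\frac{|Z|}{|X|}\cdot\frac{\log n+|X|}{\epsilon B}. \tag{6}$$

(a) Let $D\ge2$ be the least integer with $(2^{D(D-2)}/D)^D\ge2(B+1)$. Take the base system of Lemma 4(i) with $h=2^D$, and let $r=(k-1)D$. Then
$$|P|\ge\big(2(B+1)\big)^{k-1}\ge k(B+1)^{k-1}.$$
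By minimality, $D^3\le\log B+O(D^2)$, and so $D=O((\log B)^{1/3})$. Since $B^{k-1}\le2^{k-1}\log n$, we have
$$|X|=2^{(k-1)D^3}\le2^{O(kD^2)}\log n,\qquad\frac{|Z|}{|X|}\le2^{(k-1)D^2},\qquad r|X_0|\le kD\,2^{D^2}.$$
Substituting in (6) proves (a).

(b) Take $B=\lfloor1/\epsilon\rfloor$ and the base system of Lemma 4(ii) with $h=r$. Then
$$|P|=2^r\ge(4/\epsilon)^k\ge k(B+1)^{k-1},\qquad|X|=r^r\le\log n,\qquad\frac{|Z|}{|X|}=\Big(1+\frac1r\Big)^r<3.$$
So (6) gives $m\le r^{O(k)}\log n$. ∎

## D. Proof of Theorem 3

### D.1. Preliminaries

Let $H_l=\prod_{i<l}h_i$. Then
$$H_l\le h_l^{1/99},\qquad\kappa_l^{-1}=O_k(H_l^{56})=O_k(h_l). \tag{7}$$
Hence there is an $h_0(k)$ such that, for $h\ge h_0(k)$ and all $l\le R$,
$$W_l^3\ge12k^2/\kappa_l,\qquad|X_l|>4k. \tag{8}$$

We show that the rows of all stages together form a resolving matrix. Let $\boldsymbol x,\boldsymbol y$ be as in Definition 1, with support $S$. Let $\boldsymbol\xi$ and $\boldsymbol v$ be the unit vectors along $\boldsymbol x+\boldsymbol y$ and $\boldsymbol x-\boldsymbol y$. They are orthonormal. The vectors $\boldsymbol x$ and $\boldsymbol y$ are positive multiples of $\boldsymbol\xi+\epsilon'\boldsymbol v$ and $\boldsymbol\xi-\epsilon'\boldsymbol v$ for some $\epsilon'>\epsilon/2$.

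Attach to each $j\in S$ the plane vector $\omega_j=(\xi_j,v_j)$. It suffices to find a row with
$$\sum_{j\in S}a_j\omega_j\in\mathcal K:=\big\{V\in\mathbb R^2:\ |V^{(1)}|<\tfrac\epsilon2\,|V^{(2)}|\big\}, \tag{9}$$
because such a row has opposite signs on $\boldsymbol x$ and $\boldsymbol y$.

Write $V\wedge V'$ for the determinant of two plane vectors. By Bessel's inequality, $\|\omega_j\|\le1$ and $\|\omega(U)\|\le k$ for all $U\subseteq S$. By the Cauchy–Binet formula, $\sum_{j<j'}(\omega_j\wedge\omega_{j'})^2=1$. So some pair has $|\omega_j\wedge\omega_{j'}|\ge1/k=\kappa_1$.

Call $S'\subseteq S$ *$l$-isolated* if it is the set of minimizers on $S$ of some $\pi\in\Pi_l$. We use two facts.

**(F1)** For each $f\in\mathcal F_l$ there is an $s\in X_l$ such that $f^s$ has the same classes in $S$ as $f$. In particular, each $\mathcal F_l$ contains a view that is injective on $S$. This follows from the choice of the maps $\psi_s$.

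**(F2)** If $S'$ is $l$-isolated, then it is $(l+1)$-isolated, and so is every class in $S'$ of a view from $\mathcal F_l\cup\mathcal F_{l+1}$. For $\mathcal F_{l+1}$ this follows from Lemma 3 and the bound $0\le\pi_{Y,\phi}<2^{L_{l+1}}$. For $\mathcal F_l$, apply (F1) first.

**Definition 3.** A *state of stage $l$* consists of:

- an $l$-isolated set $S'$ and views $f,f_0,f_1\in\mathcal F_l$;
- distinct classes $T_0,T_1$ of $f$ in $S'$;
- for $b=0,1$, a class $U_b$ of $f_b$ in $T_b$, such that $|\omega(U_0)\wedge\omega(U_1)|\ge\kappa_l$.

Its *complexity* is the triple
$$\big(|S'|,\ |f(S')|,\ |f_0(T_0)|+|f_1(T_1)|\big)\in\{2,\dots,k\}^3.$$
Complexities are compared lexicographically.

Suppose an $l$-isolated set contains a pair with $|\omega_j\wedge\omega_{j'}|\ge\kappa_l$. Then it carries a state of stage $l$: use injective views, with $T_0=U_0=\{j\}$ and $T_1=U_1=\{j'\}$. We call this *restarting* on that set. In particular, $S$ carries a state of stage 1.

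### D.2. One stage

**Lemma 6.** *Given a state of stage $l\le R$, either some row of stage $l$ satisfies (9), or there is a state of stage $l+1$ with smaller complexity.*

There are fewer than $R$ possible complexities, so Lemma 6 shows that the matrix is resolving.

**Proof.** We use the notation of stage $l$, and put $\eta=W^{-4}$ and $F_b=\omega(U_b)$.

*Choosing the directions.* Definition 3 is symmetric in the indices $0$ and $1$, so assume $|F_0^{(1)}|\le|F_1^{(1)}|$. Then $\kappa\le|F_0\wedge F_1|\le2k|F_1^{(1)}|$. Hence
$$|F_1^{(1)}|\ge\frac{\kappa}{2k},\qquad\rho:=-\frac{F_0^{(1)}}{F_1^{(1)}}\in[-1,1].$$
As $p,p_0,p_1$ range over $P_l$, the number
$$\Theta=\frac{\theta(p)\,\theta_1(p_1)}{\theta_0(p_0)}=2^{-(p+Wp_1+W^2p_0)/B}\in(\tfrac12,1]$$
takes all the values $2^{-q/B}$ with $q=0,\dots,B-1$. So we can choose $p,p_0,p_1$ and $t^\circ=\pm2^{-i}$, with $0\le i\le\log B$, such that
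$$|\Theta t^\circ-\rho|\le1/B. \tag{10}$$

*Choosing the sites.* Let $s$ be the $\prec_p$-first site for which $f^s$ is not constant on $S'$. For $b=0,1$, let $s_b$ be the $\prec_{p_b}$-first site for which $f_b^{s_b}$ has a class $U$ in $T_b$ with $\|\omega(U)\|\ge\eta$. These sites exist by (F1), because $T_0\ne T_1$ and $\|F_b\|\ge\kappa/k\ge\eta$.

**Case 1: $|f^s(S')|<|f(S')|$.** By bilinearity, some $j\in U_0$ and $j'\in U_1$ satisfy $|\omega_j\wedge\omega_{j'}|\ge\kappa/k^2\ge\kappa_{l+1}$.

Suppose $j$ and $j'$ lie in the same class of $f^s$ in $S'$. That class is a proper subset of $S'$, and it is $(l+1)$-isolated by (F2). We restart on it.

Otherwise, keep $S'$ and replace $f$ by $f^s$. Let $T_0$ and $T_1$ be the classes containing $j$ and $j'$. Take injective views $f_0,f_1\in\mathcal F_{l+1}$, with $U_0=\{j\}$ and $U_1=\{j'\}$. The second coordinate of the complexity drops.

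**Case 2: $|f_b^{s_b}(T_b)|<|f_b(T_b)|$ for some $b$.** Let $U$ be a class of $f_b^{s_b}$ in $T_b$ such that $F=\omega(U)$ has norm at least $\eta$. The identity
$$(F_0\wedge F_1)\,F=(F\wedge F_1)\,F_0+(F_0\wedge F)\,F_1$$
shows that $|F\wedge F_0|$ or $|F\wedge F_1|$ is at least $\kappa\eta/(2k)$.

Suppose this holds for $F_{1-b}$. Replace $(f_b,U_b)$ by $(f_b^{s_b},U)$, and use (F1) to move the other two views to $\mathcal F_{l+1}$ without changing their classes. The third coordinate of the complexity drops, and the first two are unchanged.

Suppose instead that it holds for $F_b$. Both $U$ and $U_b$ lie in $T_b$. By bilinearity, $T_b$ contains a pair with $|\omega_j\wedge\omega_{j'}|\ge\kappa\eta/(2k^3)=\kappa_{l+1}$. By (F2) we can restart on $T_b$, which is a proper subset of $S'$.

**Case 3: neither of the above.** Now $f^s$ has the same classes in $S'$ as $f$, and $f_b^{s_b}$ has the same classes in $T_b$ as $f_b$. We exhibit a row satisfying (9).

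Use a priority $\pi$ that isolates $S'$, the views of the state, and the windows $z=z[s,p]$ and $z_b=z[s_b,p_b]$. By $4k$-universality, we can choose $\chi_0,\dots,\chi_3$ such that
$$\chi_b\circ f_b^{s_b}=\mathbb 1_{U_b}\ \text{ on }T_b\qquad(b=0,1),$$
$$\chi_2\circ f^s=\mathbb 1_{T_1}\quad\text{and}\quad\chi_3\circ f^s=\mathbb 1_{S'\setminus(T_0\cup T_1)}\ \text{ on }S'.$$

By (1) and the choice of $s$, the map $f^{z(p')}$ is constant on $S'$ for every $p'\ne p$ in $\mathrm{dom}\,z$. So there is a number $\Gamma_0\ge(\delta/2)^W$ such that $\Gamma$ equals $\Gamma_0$ on $T_0$, equals $\theta(p)\Gamma_0$ on $T_1$, and equals $\delta\Gamma_0$ on the rest of $S'$. For the same reason, one choice of $\beta_0$ makes $\beta=0$ on $T_0$ and $\beta=1$ on $T_1$.

Next consider $\sum_{j\in T_b}\alpha_b(j)\omega_j$. The direction $p_b$ contributes $\theta_b(p_b)F_b$. Any other direction $p'$ refers to a site that precedes $s_b$. It therefore contributes $\theta_b(p')$ times a sum of at most $k$ vectors of norm less than $\eta$. Since $\theta_b(p')\le2\theta_b(p_b)$,
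$$\sum_{j\in T_b}\alpha_b(j)\,\omega_j=\theta_b(p_b)\,\widetilde F_b,\qquad\|\widetilde F_b-F_b\|\le2kW\eta=\frac{2k}{B}\le\frac{\kappa}{6k}. \tag{11}$$
The last inequality is (8). The vectors $\widetilde F_b$ do not depend on $t$.

Let $\pi_0$ be the value of $\pi$ on $S'$, and put $C=(\delta/2)^{(W+1)\pi_0}\,\Gamma_0\,\theta_0(p_0)$. By (8), every admissible $t$ has $|t|\le4$. So $|\alpha_0|$ and $|t\alpha_1|$ are at most $4W$. Also $\Gamma\le1$ everywhere, and $\pi\ge\pi_0+1$ on $S\setminus S'$. It follows that $|a_j|/C\le4W\delta=\tau$ for all $j\in S\setminus(T_0\cup T_1)$. Therefore
$$\Big\|\,C^{-1}\sum_{j\in S}a_j\omega_j-\big(\widetilde F_0+\Theta t\,\widetilde F_1\big)\Big\|\le k\tau. \tag{12}$$

It remains to choose $t$. By (11),
$$|\widetilde F_1^{(1)}|\ge\frac{\kappa}{4k},\qquad\|\widetilde F_1\|\le2k,\qquad|\widetilde F_0\wedge\widetilde F_1|\ge\frac\kappa2 .$$
Let $\tilde\rho=-\widetilde F_0^{(1)}/\widetilde F_1^{(1)}$ and $V=\widetilde F_0+\tilde\rho\widetilde F_1$. Then $V^{(1)}=0$. Since $V\wedge\widetilde F_1=\widetilde F_0\wedge\widetilde F_1$, we also have $|V^{(2)}|\ge\kappa/(4k)$. Moreover,
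$$|\tilde\rho-\rho|=\frac{|\widetilde F_0^{(1)}+\rho\widetilde F_1^{(1)}|}{|\widetilde F_1^{(1)}|}\le\frac{4k}{B}\cdot\frac{4k}{\kappa}.$$
Together with (10), this gives $|\tilde\rho/\Theta-t^\circ|\le34k^2/(\kappa B)$. So some admissible $t=t^\circ+\ell\tau$ satisfies $|\Theta t-\tilde\rho|\le\tau$.

For this $t$, (12) shows that $C^{-1}\sum_ja_j\omega_j$ lies within $3k\tau=0.06\,\epsilon\kappa/k$ of $V$. Its first coordinate has absolute value at most $0.06\,\epsilon\kappa/k$. Its second has absolute value at least $0.22\,\kappa/k$. Hence it lies in $\mathcal K$, and (9) holds. ∎

### D.3. Number of rows

Let $h$ be the least power of two that is at least $\max\{h_0(k),\mu^{c_k}\}$. Then $h_R=O_k(\mu^{1/100})$. Hence
$$W_l^3\le h_R^{42}=O_k(1/\epsilon),\qquad L_1\le4k\,h_R^{17}=O_k(\log n). \tag{13}$$

We count the choices for a row of stage $l$.

- **Views.** There are at most $|\mathcal F_l|^3\le H_l^{48}$ choices.
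- **Priorities.** We have $\prod_{i\le l}H_i\le H_l^2$ and $\log L_1=O_k(\log h)$. So
$$|\Pi_l|\le\prod_{i=2}^l\big(1+|\mathcal F_i|\,k2^k\log(2L_1)\big)=O_k\big(H_l^{32}(\log h)^R\big).$$
- **Windows and the bit $\beta_0$.** There are $O(h_l^{48})$ choices.
- **The maps $\chi_0,\dots,\chi_3$.** There are $O_k(L_{l+1})=O_k(L_1h_l^{-16})$ choices.
- **The number $t$.** By (7) and (13), the number of choices is
$$O_k\Big(\frac{\log h}{\kappa_l^2\,\epsilon\,W_l^3}\Big)=O_k\Big(\frac{H_l^{112}\,h_l^{-42}\log h}{\epsilon}\Big).$$

By (7), $H_l^{48+32+112}\le h_l^2$. So stage $l$ has
$$O_k\Big(\frac{L_1}{\epsilon}\,h_l^{\,2+48-16-42}(\log h)^{R+1}\Big)=O_k\Big(\frac{L_1}{\epsilon h}\Big)$$
rows. Summing over the $R$ stages, and applying Lemma 2 together with (13), gives
$$m=O_k\Big(\log n+\frac{\log n}{\epsilon h}\Big)=O_k\Big(\frac{\log n}{\epsilon}\,\mu^{-c_k}\Big).\qquad∎$$
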